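# How Long Does a Loop Run If It Remembers One Sample?

Claude

*Autonomous unpublished manuscript*

### Exact expected runtimes beyond i.i.d. loops

**Abstract.** Batz, Kaminski, Katoen and Matheja gave an exact formula for the expected runtime of loops with independent and identically distributed iterations. We extend their rule to loops that pass a finite mode and one real sample from each iteration to the next. The sample is either kept or moved by a beta-distributed jump with integer parameters. The probabilities must be rational functions of the sample, and the costs must behave roughly like integer powers at the ends of its range. A finite spectral test determines when the expected runtime is finite, and a Green's function then gives its value.

The analysis is automatic for programs with finite-valued variables, bounded real variables, uniform sampling and comparisons of the form $\pm x\pm y<q$, provided that every cycle passes a location with at most one live real variable. For these programs, almost-sure termination and finiteness of the expected runtime are decidable. Finite expected runtimes are piecewise holonomic in the input and computable to any precision. With two live real variables, holonomicity fails.

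## 1 Introduction

*Rejection loops* draw samples until one of them passes a test. Batz et al. [4] computed their expected runtime (ERT) exactly, and thereby the expected sampling time of Bayesian networks. Their main proof rule [4, Theorem 4] reads

$$\mathsf{ert}[\![\mathtt{while}(\varphi)\{C\}]\!](f)=1+[\neg\varphi]\cdot f+[\varphi]\cdot\frac{1+\mathsf{ert}[\![C]\!]([\neg\varphi]\cdot f)}{1-\mathsf{wp}[\![C]\!]([\varphi])}.\tag{1}$$

It assumes that $C$ terminates almost surely. It also assumes that $\mathsf{wp}[\![C]\!]([\varphi])$, $\mathsf{wp}[\![C]\!]([\neg\varphi]\cdot f)$ and $\mathsf{ert}[\![C]\!](0)$ do not depend on any variable modified by $C$.

*Data flow across iterations* is what these assumptions exclude. Yet many samplers use the last accepted value as the threshold for the next test. If that value ranges over a finite set, a linear system gives the ERT. If it is a real number, the fixed point equation is an integral equation. Its data can have poles, since a threshold near the end of its range makes acceptance unlikely.

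*How long does such a loop run?* We study the following question:

> If a loop remembers one real sample, is its expected runtime finite, and what is its exact value?

Consider the program $C_{\mathit{zig}}$, with input $x\in(0,1)$ and a rational constant $p\in(0,1)$:

```
repeat {
    repeat { y :≈ Unif(0,1) } until (y < x);   x := y;
    repeat { y :≈ Unif(0,1) } until (y > x);   x := y;
    go :≈ p·<1> + (1-p)·<0>
} until (go = 0)
```

Rule (1) covers the inner loops but not the outer one. We will find that for $p=1/4$ the ERT is

$$\frac{16}{3}+\frac{2\,\mathbf E(1-x)+4\,\mathbf K(x)-4\,\mathbf E(x)}{x},\tag{2}$$

where $\mathbf K(m)$ and $\mathbf E(m)$ are the complete elliptic integrals with parameter $m$. At $x=1/2$ this is about $14.76$. If both inner loops test $y<x$, the program still terminates almost surely, but its ERT is infinite.

*Our approach.* We decompose the motion of the remembered sample into elementary jumps towards the ends of its range. The fixed point equation then becomes a linear differential system that is singular at both ends. A longest-path computation predicts the pole orders of the least fixed point. These orders determine whether it is finite, and they single it out among the solutions of the system.

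*Contributions.*

- We give an exact proof rule for *carrying loops* (Theorems 1 and 2). Its premises are rational transition probabilities, beta jumps with integer parameters, and tame costs (Definitions 1–3). Rule (1) is the case of one mode and no jumps. The new rule is strictly stronger even for discrete programs.
- We define the *One-Sample Language* (OSL). It allows nested loops over finite-valued and bounded real variables, with at most one real variable live at some location of each cycle. For OSL we decide almost-sure termination and finiteness of the ERT, and we compute finite ERTs in holonomic closed form (Theorem 3). No invariants are required.
- We show that the bound of one live variable is tight for holonomic closed forms (Theorem 4).

*Outline.* Section 2 discusses related work and Section 3 fixes notation. Section 4 develops the rule, and Section 5 applies it to OSL. Section 6 treats two samples and Section 7 concludes. The technical proofs are in the appendix.

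## 2 Related Work

*Exact analysis of loops.* Besides [4], exact ERTs are known for constant probability programs [12]. Boreale et al. [7] add control states to these and obtain algebraic generating functions. Both classes have an unbounded integer counter and no continuous samples, so they are incomparable with OSL. The moment method of [22] admits continuous distributions but requires guard variables to be finite-valued. Generating-function methods [14, 18] synthesize rational templates for discrete programs. In [18] the output generating functions may be holonomic, whereas our holonomic functions have a real program input as their argument. For continuous programs, [5] verifies bounds using Riemann sums and invariants. To our knowledge, no earlier result decides finiteness of the ERT, or gives closed forms, for a class containing OSL.

*Integral equations.* It is classical that an integral equation whose kernel has finite rank on each side of the diagonal reduces to a differential system [13]. This has been used for timed automata with "one and a half" clocks [2] and for counting permutations [3]. Closest to our model, McKinlay and Borovkov [20] use it to find stationary densities of the Diaconis–Freedman chain [10] with beta jumps. They have a single mode and a hypothesis that keeps the chain from sticking to an endpoint. We need least solutions with unbounded costs, and we make no such hypothesis.

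*Borrowed techniques.* Our translation of OSL adapts the region construction for timed automata [1]. Almost-sure model checking of one-clock stochastic timed automata is treated in [6]. Perron root criteria for moments are known for Markov-switching systems [9]. We also use Markov links [23], drift functions [21], and the Green's function of a dichotomy [8].

## 3 Probabilistic Programs

We use $\mathsf{pGCL}$ [19, 4] with real-valued variables, and we allow continuous distributions in assignments $x:\approx\mu$. An *expectation* is a measurable map from states to $[0,\infty]$. We write $[\varphi]$ for the indicator of a guard and put $0\cdot\infty=0$.

Each $\mathtt{skip}$, assignment and guard evaluation takes one unit of time. The expectation $\mathsf{wp}[\![C]\!](f)$ is the expected final value of $f$, where nonterminating runs contribute $0$. The expectation $\mathsf{ert}[\![C]\!](0)$ is the expected runtime, so it is infinite wherever $\mathsf{wp}[\![C]\!](1)<1$. In general,

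$$\mathsf{ert}[\![C]\!](f)=\mathsf{ert}[\![C]\!](0)+\mathsf{wp}[\![C]\!](f).$$

For $\mathtt{while}(\varphi)\{C\}$, the two transformers are the least fixed points of

$$X\mapsto[\neg\varphi]f+[\varphi]\,\mathsf{wp}[\![C]\!](X)\qquad\text{and}\qquad X\mapsto1+[\neg\varphi]f+[\varphi]\,\mathsf{ert}[\![C]\!](X).$$

Both are suprema of the iterates from $0$ [17, 19]. By monotone convergence, this remains true for continuous distributions.

A function is *holonomic* if it satisfies a nonzero homogeneous linear differential equation with polynomial coefficients.

## 4 Expected Runtimes of Carrying Loops

### 4.1 Carrying Loops

We normalize the remembered sample to lie in $I=(0,1)$.

**Definition 1 (Weights and Tame Functions).** A *weight* is a real rational function that is either identically $0$, or finite and positive throughout $I$.

A function $h\colon I\to[0,\infty]$ is *tame* if $h\equiv0$, if $h\equiv\infty$, or if the following holds. It is finite, positive and continuous, and for each $z\in\{0,1\}$ there is an integer $\deg_zh$ such that, for every $\varepsilon>0$,

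$$\delta\,|t-z|^{-\deg_zh}\le h(t)\le\kappa\,|t-z|^{-\deg_zh-\varepsilon}\quad\text{near }z$$

with some $\delta,\kappa>0$. We put $\deg_z0=-\infty$.

Weights are tame, and their degree is the pole order. Sums and products of tame functions are tame.

**Definition 2 (Carry Operator).** A *carry operator* with modes $1,\dots,d$ acts on vectors $u$ of measurable functions $I\to[0,\infty]$ by

$$(Tu)_i(t)=\sum_jH_{ij}(t)\,u_j(t)+\sum_{e:\,i(e)=i}\pi_e(t)\;\mathbb E\big[u_{j(e)}\big(z_e+(t-z_e)B_e\big)\big].$$

Here $e$ ranges over finitely many *moves*. Each has a source mode $i(e)$, a target mode $j(e)$, an endpoint $z_e\in\{0,1\}$, and a factor $B_e\sim\mathrm{Beta}(a_e,b_e)$ with positive integers $a_e,b_e$. All $H_{ij}$, all $\pi_e$, and all entries of $1-T1$ must be weights. We write $T^*=\sum_{m\ge0}T^m$.

So the sample is either kept, through $H$, or shrunk towards an endpoint. The remaining probability $1-T1$ is that of stopping.

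**Definition 3 ($f$-Carrying Loops).** Let $\Sigma_0$ be a measurable set of states that the loop $\mathtt{while}(\varphi)\{C\}$ does not leave. A *link* $\Lambda$ measurably assigns to each state of $\Sigma_0$ a finite measure on $\{1,\dots,d\}\times I$. We write $\Lambda u$ for the expectation obtained by integrating $u$ against these measures.

The loop is *$f$-carrying on $\Sigma_0$* if there are a link $\Lambda$, a carry operator $T$ and a tame vector $c$ such that, on $\Sigma_0$,

$$[\varphi]\cdot\mathsf{wp}[\![C]\!](\Lambda u)=\Lambda(Tu)\ \text{ for all }u,\qquad[\varphi]\cdot\big(1+\mathsf{ert}[\![C]\!]([\neg\varphi]f)\big)=\Lambda c.\tag{3}$$

A typical link is $\Lambda u=[\varphi]\cdot u_i(x)$, where $i$ and $x$ are program variables. Both conditions concern a single execution of the body.

**Lemma 1 (Orbits of Carrying Loops).** *If the loop is $f$-carrying on $\Sigma_0$, its $\mathsf{ert}$ with respect to $f$ equals $1+[\neg\varphi]f+\Lambda(T^*c)$ on $\Sigma_0$. If the second condition in (3) is replaced by $[\varphi]\cdot\mathsf{wp}[\![C]\!]([\neg\varphi]f)=\Lambda c$, its $\mathsf{wp}$ equals $[\neg\varphi]f+\Lambda(T^*c)$ on $\Sigma_0$.*

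*Proof.* Let $\mathcal F$ be the functional defining $\mathsf{ert}$, and let $X_0=1+[\neg\varphi]f$. We have $\mathsf{ert}[\![C]\!](0)+\mathsf{wp}[\![C]\!](1)=\mathsf{ert}[\![C]\!](0)+1$, since both sides are infinite wherever $\mathsf{wp}[\![C]\!](1)<1$. Hence (3) gives

$$\mathcal F(X_0+\Lambda u)=X_0+\Lambda(c+Tu),\qquad\text{so}\qquad\mathcal F^m(X_0)=X_0+\Lambda\Big(\sum_{j<m}T^jc\Big).$$

As $0\le X_0\le\mathcal F(0)$, these iterates increase to the least fixed point. For $\mathsf{wp}$, use $X_0=[\neg\varphi]f$. ∎

### 4.2 Jump Systems

It remains to evaluate $T^*c$. We first bring it into a normal form.

**Definition 4 (Jump System).** A *jump system* has indices $k=1,\dots,n$, each with an endpoint $z_k\in\{0,1\}$ and a positive integer $a_k$. It also has a tame vector $r$ and a matrix $P$ of weights whose *defects* $1-\sum_lP_{kl}$ are weights. Put

$$(Jh)_k(t)=\int_0^1a_k\xi^{a_k-1}\,h_k\big(z_k+\xi(t-z_k)\big)\,d\xi,\qquad Q=JP.$$

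The *value* of the system is $w=\sum_{m\ge0}Q^mJr$, the least nonnegative solution of $w=J(r+Pw)$.

**Lemma 2 (Normal Form).** *For each carry operator $T$ and tame $c$ there are a tame vector $\tilde c$, a matrix $\Pi$ of weights, and a jump system with value $w$ such that $T^*c=\tilde c+\Pi w$. If $T$ and $c$ are given by weights over $\mathbb Q$, the construction is effective, and each resulting function is a weight over $\mathbb Q$ or $\infty$.*

*Proof.* We sum over the steps that keep the sample and factorize the beta distributions. See Appendix A.1. ∎

Draw an edge $k\to l$ if $P_{kl}\ne0$. Reachability includes the empty path. If $k$ reaches no $l$ with $r_l\ne0$, then $w_k\equiv0$. If $k$ reaches an $l$ with $r_l\equiv\infty$, then $w_k\equiv\infty$. Deleting both kinds of indices leaves the other values unchanged. We call the result *trimmed*.

Fix a trimmed system and $z\in\{0,1\}$, and let $\chi_k=[z_k\ne z]$. The *predicted degrees* $\gamma^z$ form the least integer vector with

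$$\gamma^z_k\ge\deg_zr_k-\chi_k,\qquad\gamma^z_k\ge\gamma^z_l+\deg_zP_{kl}-\chi_k\ \text{ if }k\to l,\qquad\gamma^z_k\ge0\ \text{ if }\chi_k=1.\tag{4}$$

These inequalities express that a jump towards $z$ preserves a pole at $z$, while a jump away lowers its order by one. Since $P_{kl}\le1$, we have $\deg_zP_{kl}\le0$. Thus (4) is a longest-path problem with nonpositive edge lengths, and trimming ensures that its solution is finite.

**Definition 5 (Clusters).** A *$z$-cluster* $Z$ is a strongly connected component, possibly a single index, of the graph on $\{k\mid z_k=z\}$ whose edges are the pairs with $P_{kl}(z)>0$. By (4), $\gamma^z$ is constant on $Z$.

- $Z$ is *explosive* if the matrix
$$M_Z=\big(a_kP_{kl}(z)+(\gamma^z_k-a_k)[k=l]\big)_{k,l\in Z}$$
has an eigenvalue with nonnegative real part.
- $Z$ is a *trap* if $(P_{kl}(z))_{k,l\in Z}$ is stochastic.

A bottom strongly connected component of $\to$ is *recurrent* if all its defects are $0$ and it contains no trap.

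By the Perron–Frobenius theorem, $Z$ is non-explosive iff $M_Zv<0$ for some $v>0$. This is a linear programming test.

**Theorem 1 (Values of Jump Systems).** *In a trimmed jump system, let $F$ be the set of indices that reach neither an explosive cluster nor a recurrent component. Then $w_k\equiv\infty$ for $k\notin F$. For the system restricted to $F$, the following hold.*

1. *Each $w_k$ is finite and tame, with $\deg_zw_k=\gamma^z_k$. With $D=\operatorname{diag}\big(a_k/(t-z_k)\big)$,*
$$w'=D(P-\mathrm{Id})\,w+Dr.\tag{5}$$
2. *Let $\mathcal H_z$ consist of the solutions of $h'=D(P-\mathrm{Id})h$ on $I$ such that $h_k=O(|t-z|^{-\gamma^z_k-\varepsilon})$ near $z$ for all $k$ and all $\varepsilon>0$. Then $\mathcal H_0\oplus\mathcal H_1$ is the whole solution space.*
3. *Let the columns of $\Phi_z$ be a basis of $\mathcal H_z$, and let $\binom{\Psi_0}{\Psi_1}=(\Phi_0\ \Phi_1)^{-1}$. Then*
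$$w(t)=\Phi_1(t)\int_0^t\Psi_1Dr\,ds\;-\;\Phi_0(t)\int_t^1\Psi_0Dr\,ds.\tag{6}$$

*Proof.* A subharmonic function forces divergence in explosive clusters. On $F$, a drift function gives finiteness and uniqueness. Counting local exponents at the two endpoints then yields (6). The full proof is in Appendices A.2 and A.3. ∎

### 4.3 The Proof Rule

**Theorem 2 (Proof Rule for ERTs of Carrying Loops).** *Let $\mathtt{while}(\varphi)\{C\}$ be $f$-carrying on $\Sigma_0$ via $\Lambda,T,c$, and take $\tilde c,\Pi,w$ from Lemma 2. Then, on $\Sigma_0$,*

$$\mathsf{ert}[\![\mathtt{while}(\varphi)\{C\}]\!](f)=1+[\neg\varphi]\cdot f+\Lambda(\tilde c+\Pi w).$$

*Each entry of $w$ is $0$, $\infty$, or given by (6), as determined by trimming and Theorem 1. Under the $\mathsf{wp}$ premise of Lemma 1, the same formula without the summand $1$ gives the weakest preexpectation.*

*Proof.* Combine Lemmas 1 and 2 with Theorem 1. ∎

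**Example 1 (i.i.d. Loops).** Assume the premises of (1). Let $\Sigma_0$ be obtained by fixing the variables that $C$ does not modify. On $\Sigma_0$, both $H=\mathsf{wp}[\![C]\!]([\varphi])$ and $c=1+\mathsf{ert}[\![C]\!]([\neg\varphi]f)$ are constant. Take one mode, no moves, and $\Lambda u=[\varphi]\cdot u(1/2)$. Then $\tilde c=c/(1-H)$ and the jump system is empty, which gives (1). Almost-sure termination of $C$ was not needed. The $\mathsf{wp}$ rule [4, Theorem 3] follows in the same way. △

**Example 2 (A Discrete Loop).** On integer states with $1\le k\le n$, consider

$$\mathtt{while}(k\le m)\{\,m:=k;\ n:=n+1;\ k:\approx\mathrm{Unif}[1\ldots n]\,\}.$$

It violates the premises of (1), because it continues with probability $k/(n+1)$. Take $\Lambda u=[k\le m]\cdot\mathbb E\,u(\mathrm{Beta}(k,n+1-k))$.

The densities of $\mathrm{Beta}(j,n+2-j)$ for $j=1,\dots,k$, evaluated at $s$, sum to $(n+1)\Pr(\mathrm{Beta}(k,n+1-k)>s)$. Hence (3) holds for $f=0$, with $(Tu)(t)=\int_0^tu$ and $c=4$. Since $T^*c=4\exp(t)$, the ERT is

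$$1+4\,[k\le m]\cdot{}_1F_1(k;n+1;1).\qquad\triangle$$

**Example 3 (The Program $C_{\mathit{zig}}$).** The expected number of draws of $y$ is $1/x+w_1(x)$, where $w$ is the value of the system

$$z_1=0,\quad z_2=1,\quad a_1=a_2=1,\quad P_{12}=1,\quad P_{21}=p,\quad r_1=\frac1{1-t},\quad r_2=\frac pt.$$

All predicted degrees are $0$. Both clusters have the matrix $(-1)$, and index $2$ has defect $1-p$. So $w$ is finite.

By (5), the function $X=1+tw_1$ satisfies $t(1-t)X''-tX'+pX=0$. Since $w$ has degree $0$, we have $X\to1$ at $0$ and $(1-t)X'\to1$ at $1$. With $\nu=\sqrt p$, Gauss's formula for ${}_2F_1$ at $1$ gives

$$X(t)=\frac{\pi\nu}{\sin\pi\nu}\Big(t\cdot{}_2F_1(1+\nu,1-\nu;2;t)+{}_2F_1(\nu,-\nu;1;1-t)\Big).$$

Each draw costs $2$ including its test, and each outer iteration costs $4$ more. The ERT is therefore $2X(x)/x+4/(1-p)$. For $p=1/4$ this is (2). △

**Example 4 (A Threshold).** Modelled on nested sampling [24], let each round draw $y$ until $y<x$, replace $x$ by $x\cdot\mathrm{Beta}(a,1)$, and continue with probability $p\in(0,1)$. The draws after the first round are counted by a single index with $z=0$, $P=p$ and $r=p/t$. Here $\gamma^0=1$ and $M_Z=(ap+1-a)$. So the ERT is finite iff $p<1-1/a$. △

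## 5 A Programming Language with One Carried Sample

### 5.1 The One-Sample Language

Variables are either *discrete* or *real*, and real variables range over $[-N,N]$ for a fixed rational $N>0$. All constants are rational. A *term* $\tau$ is $q$, $q+x$ or $q-x$, with $q$ a constant and $x$ a real variable.

**Definition 6 (OSL).** Programs use the control structures of $\mathsf{pGCL}$ and the following assignments:

- $v:\approx\sum_jp_j\langle q_j\rangle$, a finite distribution, for discrete $v$;
- $x:=\tau$ and $x:\approx\tau+\mathrm{Unif}(0,q)$ with $q>0$, where a result outside $[-N,N]$ is replaced by the nearest endpoint;
- *contractions* $x:\approx q+(x-q)\cdot\mathrm{Beta}(a,b)$, with $|q|\le N$ and positive integers $a,b$.

Guards are Boolean combinations of comparisons $\tau<\tau'$ and decidable conditions on discrete variables. The postexpectation $f$ is a finite sum $\sum_jq_j[\psi_j]$, with $q_j\ge0$ and guards $\psi_j$.

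A variable is *live* at a location if some control flow path from there reads it before writing it. The variables of $f$ count as read at the end. A *cut point* is a location with at most one live real variable. We require that

1. the initial location is a cut point,
2. every cycle of the control flow graph contains a cut point, and
3. every contraction starts at a cut point.

Between cut points, any number of real variables may be live. OSL contains $C_{\mathit{zig}}$, the program of Example 4, and bounded random walks with uniform increments. It also contains every program of the Bayesian Network Language of [4] with rational probabilities and decidable guards.

From now on we fix rational initial values for the discrete variables. We regard $\mathsf{ert}[\![C]\!](f)$ and $\mathsf{wp}[\![C]\!](f)$ as functions of the initial value $x$ of the live real variable. If there is none, they are constant.

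### 5.2 From OSL to Carry Operators

**Lemma 3 (Translation).** *For $C$ and $f$ in OSL, one can compute a partition of $[-N,N]$ into finitely many rational points and open intervals. For each part one can compute a mode $i$, a carry operator $T$ and a vector $c$ of weights, all over $\mathbb Q$, such that*

$$\mathsf{ert}[\![C]\!](f)(x)=(T^*c)_i(t).$$

*On an interval, $x\mapsto t$ is an affine bijection onto $I$. At a point, $t=1/2$. The operator $T$ describes the run as observed at cut points. The same holds for $\mathsf{wp}$, with another vector $c$.*

*Proof.* Rescale so that $N$ and all constants in terms, uniform assignments and contractions are integers. Write real values as

$$n+\theta t/2,\qquad n\in\mathbb Z,\quad\theta\in\{-1,0,1\},\quad t\in I,$$

and call $t$ the *phase*. It is a dummy if $\theta=0$. Only odd multiples of $1/2$ lack this form. They arise with probability $0$ during a run, and for such an input we double the scale.

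A mode consists of a cut point, the values of the discrete variables, and the pair $(n,\theta)$ of the live real variable, if there is one. There are finitely many modes. A *segment* runs from a cut point until the next cut point is reached or the program stops. By requirement 2, segments have bounded length. By requirement 3, a contraction is a whole segment, since the location after it is again a cut point.

*Segments without a contraction.* The difference of two terms is an integer plus $(\theta t-\theta't')/2$, and the latter lies in $(-1,1)$. So each comparison is determined by the integer parts, the signs, and the order of the phases. This also covers the replacement of out-of-range results.

To execute $x:\approx\tau+\mathrm{Unif}(0,q)$, choose $k\in\{0,\dots,q-1\}$, $\theta'\in\{\pm1\}$ and $t'\in I$ uniformly and independently. Then $\theta't'/2$ is uniform modulo $1$. The result is the almost surely unique number $n'+\theta't'/2$ in $(\tau+k,\tau+k+1)$, and $n'$ is determined by comparisons.

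Draw the boundedly many fresh phases $t_1,\dots,t_m$ in advance. The finite random choices and the order of $t,t_1,\dots,t_m$ determine the cost of the segment, the next mode or the final value of $f$, and which phase is carried on. If no phase is needed, we keep $t$.

- Each order has probability $t^{j}(1-t)^{m-j}/(j!\,(m-j)!)$, where $j$ fresh phases lie below $t$. So the stopping probability, the expected cost, the expected payoff from $f$, and the probabilities $H_{ij}$ of keeping $t$ are weights.
- Suppose that the order carries on a fresh phase $s<t$. Let $a-1$ fresh phases lie below $s$, let $b-1$ lie between $s$ and $t$, and let $j$ lie above $t$. The joint density of $s$ and this order is
$$\frac{s^{a-1}(t-s)^{b-1}(1-t)^j}{(a-1)!\,(b-1)!\,j!}.$$
This is a weight times the density of $t\cdot\mathrm{Beta}(a,b)$, so it is a move towards $0$. The case $s>t$ gives a move towards $1$.

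*Contractions.* If $x=q$, the value is unchanged. Otherwise the result $y$ has, between $q$ and $x$, a density that is a rational multiple of

$$|y-q|^{a-1}\,|x-y|^{b-1}\,/\,|x-q|^{a+b-1}.$$

The denominator is a nonzero weight in $t$. Write $y=n'+\theta's/2$, fix $n'$ and $\theta'$, and consider the triangle $0<s<t<1$. On it, either $y$ always lies between $q$ and $x$, or it never does. In the first case, $|y-q|$ and $|x-y|$ are nonnegative affine functions on the triangle. They are therefore nonnegative combinations of its barycentric coordinates $s$, $t-s$ and $1-t$. Expanding the numerator gives finitely many moves. The other triangle is symmetric.

Finally, let $c$ be the expected cost of one segment, plus $f$ if the program stops. For $\mathsf{wp}$, count $f$ only. By the Markov property, $T^mc$ is the expected contribution of segment $m+1$. Summing over $m$ proves the claim. ∎

**Theorem 3 (Exact Analysis of OSL).** *Let $C$ and $f$ be in OSL, with the discrete inputs fixed. On each part of the partition in Lemma 3, the following hold.*

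1. *$\mathsf{ert}[\![C]\!](f)$ is either finite everywhere or infinite everywhere, and it is decidable which.*
2. *$C$ terminates almost surely either everywhere or nowhere, and it is decidable which.*
3. *If the part is an interval and $\mathsf{ert}[\![C]\!](f)$ is finite on it, then it is holonomic. It equals $(\tilde c+\Pi w)_i(t)$, where the relevant nonzero entries of $w$ are given by (6). The same holds for $\mathsf{wp}[\![C]\!](f)$, which is always finite.*
4. *The finite values of both functions at rational inputs are computable to any precision.*

*Proof.* Apply Lemmas 3 and 2.

(1) Trimming, the predicted degrees, the clusters and the set $F$ are computable from the rational data. By Theorem 1, each entry of $\tilde c+\Pi w$ is finite everywhere or nowhere.

(2) Call a mode *stuck* if it lies in a bottom strongly connected component of $H$ whose rows all sum to $1$. If a stuck mode is reachable from $i$ under $T$, the program diverges with positive probability. Otherwise every sequence of steps that keep the phase ends almost surely (Appendix A.1). Up to a null set, a run is then infinite iff it has infinitely many jumps.

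Take the untrimmed jump system and replace $r$ by $1$, so that its value counts jumps. All predicted degrees are $0$, and the explosive clusters are exactly the traps. If a trap or a recurrent component is reachable from the support of row $i$ of $\Pi$, then infinitely many jumps occur with positive probability. For traps this is Lemma 5, and a recurrent component is never left. Otherwise Theorem 1 shows that the expected number of jumps is finite. These conditions are decidable and do not depend on $t$.

(3) By (5), the $\mathbb Q(t)$-span of $1$ and the $w_k$ with $k\in F$ is closed under differentiation. It has finite dimension, so its elements are holonomic. Also $\mathsf{wp}[\![C]\!](f)\le\sup f<\infty$.

(4) See Appendix A.4. ∎

## 6 Two Carried Samples

**Theorem 4 (Tightness).** *If requirement 2 of Definition 6 is relaxed to allow two live real variables, there is a program whose ERT is finite on $(0,1)$ but holonomic on no subinterval.*

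*Proof.* Consider the following program. Only $x$ and $y$ are live at the head of its inner loop.

```
repeat {
    y :≈ Unif(0,1);
    repeat {
        k :≈ 1/4·<0> + 1/4·<1> + 1/2·<2>;   v :≈ Unif(0,1)
    } until (k = 0  or  (k = 1 and v < x)  or  (k = 2 and v < y));
    x := y
} until (k ≠ 0)
```

An inner iteration costs $3$ and exits with probability $(1+x+2y)/4$. On exit, $k=0$ has probability $1/(1+x+2y)$. Let $h$ be the ERT plus $12$. Then

$$h(x)=15+\int_0^1\frac{h(s)}{1+x+2s}\,ds.$$

The integral operator has norm $\frac12\ln3<1$, so $h$ is bounded on $(0,1)$. The equation extends $h$ holomorphically to $\mathbb C\setminus[-3,-1]$.

Suppose that $h$ is holonomic on some interval. Let $L$ be the monic differential operator over $\mathbb C(x)$ of least order that annihilates it. By the identity theorem, $Lh=0$ on the whole domain.

Put $\phi(x)=-(1+x)/2$, so that $1+x+2s=2(s-\phi(x))$. By the Sokhotski–Plemelj formula, the boundary values of $h$ from the two sides of $(-3,-1)$ differ by $\pm\pi i\cdot h(\phi(x))$. Away from the poles of the coefficients of $L$, both boundary values are solutions of $L$. So $L$ annihilates $h\circ\phi$.

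The least monic annihilator of $h\circ\phi$ is obtained from $L$ by the substitution $\phi$. It has the same order as $L$ and therefore equals $L$. Hence the finite set of poles of $L$ is invariant under $\phi$. The only finite orbit of $\phi$ is $\{-1/3\}$.

But $h\ge15$ on $(0,1)$, so the equation gives $h(x)\to\infty$ as $x\downarrow-1$. Thus $-1$ is a pole of $L$, a contradiction. ∎

## 7 Conclusion

We extended the exact ERT rule for i.i.d. loops to carrying loops, which pass a finite mode and one real sample between iterations. For OSL the analysis is automatic, and it decides both almost-sure termination and finiteness of the ERT. With two carried samples, holonomic closed forms no longer suffice.

Two questions remain open. We can compute the ERT of an OSL program to any precision, but we do not decide whether it equals a given rational number. We also do not know whether OSL can be combined with the unbounded counters of [12, 7] without losing decidability.

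## A Appendix

### A.1 Proof of Lemma 2

Write $T=H+U$, where $U$ collects the moves. Regrouping nonnegative terms gives $T^*=(H^*U)^*H^*$.

The row defects of $H$ are the weights $(1-T1)_i+(U1)_i$. Define stuck modes as in the proof of Theorem 3, and let $H_\circ$ be the restriction of $H$ to the other modes. Every non-stuck mode reaches, along $H$, a stuck mode or a row of $H$ with nonzero defect. Since nonzero weights are positive throughout $I$, the matrix $H_\circ(t)$ has spectral radius below $1$ for all $t\in I$. So $H_\circ^*=(\mathrm{Id}-H_\circ)^{-1}$ is a matrix of weights.

The columns of $H^*$ that belong to stuck modes have entries $0$ or $\infty$, and no move with nonzero weight starts in a stuck mode. It follows that $\tilde c=H^*c$ is tame. It also follows that $H^*U$ takes move $e$ from mode $i$ with the weight $\tilde\pi_{ie}=H^*_{i,i(e)}\pi_e$.

The defects of $H^*U$ are weights as well. They are $1$ on stuck modes. On the other modes they are $H_\circ^*g$, where $g_i=(1-T1)_i+\sum_{j\text{ stuck}}H_{ij}$.

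A product of independent variables $\mathrm{Beta}(a+m,1)$, for $0\le m<b$, has distribution $\mathrm{Beta}(a,b)$. Indeed, both lie in $[0,1]$ and have $j$-th moment $\prod_{m<b}\frac{a+m}{a+m+j}$.

For each move $e$, introduce indices $(e,m)$ for $0\le m<b_e$, with endpoint $z_e$ and parameter $a_e+m$.

- For $m<b_e-1$, set $r_{(e,m)}=0$ and $P_{(e,m),(e,m+1)}=1$.
- For $m=b_e-1$, set $r_{(e,m)}=\tilde c_{j(e)}$ and $P_{(e,m),(e',0)}=\tilde\pi_{j(e),e'}$.
- Set $\Pi_{i,(e,0)}=\tilde\pi_{ie}$.

All other entries are $0$. Expanding $(H^*U)^*\tilde c$ and $\tilde c+\Pi w$ gives the same sum over finite sequences of moves. Over $\mathbb Q$, every step is effective. ∎

### A.2 Three Estimates

Fix a trimmed jump system and put $G=\sum_mQ^m$, so that $w=GJr$. The operator $Q$ describes a Markov chain on pairs $(k,t)$. The chain moves $t$ to a point $s$ according to $J$. It then switches to $l$ with probability $P_{kl}(s)$, or stops.

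We write $\delta,\kappa$ for positive constants whose values may change. By the symmetry $t\mapsto1-t$, we argue at the endpoint $0$ and write $\gamma=\gamma^0$. For $z_k=1$,

$$(Jh)_k(t)=a_k(1-t)^{-a_k}\int_t^1(1-s)^{a_k-1}h_k(s)\,ds.\tag{7}$$

By Fatou's lemma, $J$ and $P$ preserve lower semicontinuity of nonnegative functions. Propagating a positive continuous function backwards along a path thus gives a positive lower semicontinuous function. Such a function is bounded away from $0$ on compact subsets of $I$. In particular, this holds for every $w_k$. Also, $w_l\equiv\infty$ and $k\to l$ imply $w_k\equiv\infty$.

We need one fact about (4). The limits

$$\tilde p_{kl}=\lim_{t\to0}t^{\chi_k+\gamma_k-\gamma_l}P_{kl}(t)$$

are finite by (4), and $\tilde p_{kl}>0$ forces $\gamma_l\ge\gamma_k+\chi_k$. Along any cycle of $\tilde p$ we therefore have $\chi=0$, constant $\gamma$, and $\tilde p=P(0)$. Conversely, $\tilde p=P(0)$ inside each $0$-cluster. Hence:

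> $(\ast)$ The strongly connected components of $\tilde p$ are the $0$-clusters, on which $\tilde p=P(0)$, and the singletons $\{k\}$ with $z_k=1$, on which $\tilde p_{kk}=0$.

**Lemma 4 (Lower Bound).** *Near $z$, we have $w_k(t)\ge\delta|t-z|^{-\gamma^z_k}$.*

*Proof.* Each $\gamma_k$ is obtained by a finite chain of the inequalities (4) that starts with the first or the third. It suffices to show that $J$ propagates lower bounds accordingly.

Put $h=r+Pw$, and suppose $h_k\ge\delta t^{-g}$ near $0$. If $z_k=0$, integrating over $\xi\ge1/2$ gives $w_k\ge\delta t^{-g}$. If $z_k=1$, then (7) gives $w_k(t)\ge\delta\int_t^{2t}h_k\ge\delta t^{1-g}$ for small $t$. For $z_k=1$ we also always have $w_k(t)\ge\delta\int_{1/2}^{3/4}h_k\ge\delta$, which is the third inequality. ∎

**Lemma 5 (Sticking).** *Let $Z$ be a $z$-cluster and let $P_Z,Q_Z$ be the restrictions to $Z$. Let $g<\min_{k\in Z}a_k$ and $v>0$ satisfy $a_k(P_Z(z)v)_k\ge(a_k-g)v_k$ for all $k\in Z$. Then for all large $A$, the vector*

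$$h_k(t)=v_k|t-z|^{-g}\max(0,\,1-A|t-z|)$$

*satisfies $Q_Zh\ge h$. In particular, if $Z$ is a trap, the chain started at $(k,t)$ with $k\in Z$ stays in $Z$ forever with probability at least $1-A|t-z|$.*

*Proof.* Choose $B>0$ with $P_Z(s)\ge(1-Bs)P_Z(0)$ near $0$. Take $A$ so large that this holds on $(0,1/A)$, that $A\ge B$, and that $A\ge B(a_k-g)$ for all $k\in Z$. For $s<1/A$,

$$(P_Zh)_k(s)\ge(P_Z(0)v)_k\,s^{-g}\big(1-(A+B)s\big).$$

Integrating gives, for $t<1/A$,

$$(Q_Zh)_k(t)\ge\frac{a_k(P_Z(0)v)_k}{a_k-g}\,t^{-g}\Big(1-\frac{(A+B)(a_k-g)}{a_k-g+1}\,t\Big)\ge v_kt^{-g}(1-At).$$

For $t\ge1/A$ we have $h(t)=0$, so there is nothing to prove. For a trap, take $g=0$ and $v=1$. Then $Q_Z^m1\ge Q_Z^mh\ge h$ for all $m$. ∎

**Lemma 6 (Drift).** *Suppose that no cluster is explosive, and let $\varepsilon>0$ be small enough. Then $\gamma^z_k+\varepsilon<a_k$ whenever $z_k=z$. Moreover, there are a positive continuous vector $V$, a compact interval $K\subset I$, and $\lambda\in(0,1)$ such that $V_k$ is a constant multiple of $|t-z|^{-\gamma^z_k-\varepsilon}$ near each $z$, and*

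$$Jr\le\kappa V,\qquad QV\le\lambda V+\kappa\mathbf 1_K,\qquad(1-\lambda)\,GV\le V+\kappa\,G\mathbf 1_K.\tag{8}$$

*Proof.* Each cluster $Z$ has a vector $v>0$ with $M_Zv=-\mu v$ for some $\mu>0$. Take $\varepsilon$ smaller than all these $\mu$. Then $\gamma^z_k+\varepsilon<a_k$ on each $z$-cluster. Define

$$\Xi_{kl}=\frac{a_k\tilde p_{kl}}{a_k-\gamma_k-\varepsilon}\ \text{ if }z_k=0,\qquad\Xi_{kl}=\frac{a_k\tilde p_{kl}}{\gamma_k+\varepsilon}\ \text{ if }z_k=1.$$

The second denominator is positive by (4). On each $0$-cluster, the block of $\Xi$ maps the vector $v$ to a strictly smaller one. By $(\ast)$, the spectral radius of $\Xi$ is below $1$. Put $v^0=(\mathrm{Id}-\Xi)^{-1}1$, so that $v^0>0$ and $\Xi v^0<v^0$. Define $v^1$ symmetrically.

Let $V_k=v^z_k|t-z|^{-\gamma^z_k-\varepsilon}$ near $z$, and extend it to a positive continuous function on $I$. As $s\to0$,

$$(PV)_k(s)=s^{-\gamma_k-\chi_k-\varepsilon}\big((\tilde pv^0)_k+o(1)\big),\qquad r_k(s)=O(s^{-\gamma_k-\chi_k-\varepsilon}),$$

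and symmetrically at $1$. Since $\gamma^{z_k}_k+\varepsilon<a_k$, both $QV$ and $Jr$ are finite and continuous.

Now integrate these estimates, using the definition of $J$ if $z_k=0$ and (7) if $z_k=1$. This gives $(Jr)_k=O(V_k)$ and

$$\lim_{t\to0}\frac{(QV)_k(t)}{V_k(t)}=\frac{(\Xi v^0)_k}{v^0_k}<1.$$

The same holds at $1$, which proves the first two inequalities in (8).

By the second one, each $Q^mV$ is finite, and

$$\sum_{m<j}Q^mV\le V+\lambda\sum_{m<j}Q^mV+\kappa\,G\mathbf 1_K.$$

Rearranging and letting $j\to\infty$ gives the third. ∎

### A.3 Proof of Theorem 1

A set of indices closed under $\to$ forms a trimmed jump system with the same values and predicted degrees. We use this for recurrent components and for $F$.

*Explosive clusters have infinite value.* Let $Z$ be an explosive $0$-cluster, and let $g$ be the common value of $\gamma$ on $Z$.

Suppose first that $a_k\le g$ for some $k\in Z$. One of the first two inequalities in (4) is tight at $k$. So $(r+Pw)_k\ge\delta t^{-g}$ near $0$, by Lemma 4. The integral defining $w_k$ then diverges for every $t$.

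Otherwise $g<a_k$ on $Z$. The Perron–Frobenius theorem gives $v>0$ with $M_Zv\ge0$. In particular, every index of $Z$ has a successor in $Z$, and Lemma 5 applies. For large $A$, Lemma 4 gives $w\ge\delta h$ on $Z$. Hence $Q^mw\ge\delta h$ on $Z$ for all $m$.

But $Q^mw$ is the tail of the series defining $w$, so it tends to $0$ wherever $w$ is finite. Thus $w_k=\infty$ on $(0,1/A)$ for all $k\in Z$. One more application of $Q$ gives $w_k\equiv\infty$.

In both cases, infinity propagates to every index that reaches $Z$.

*Recurrent components have infinite value.* Let $R$ be recurrent, and consider $R$ with $r$ replaced by $1$. All predicted degrees are then $0$, and $M_Z=\operatorname{diag}(a_k)(P_Z(z)-\mathrm{Id})$. Such a cluster is explosive iff it is a trap. So Lemma 6 applies and gives a vector $V\ge\delta$. Since $Q1=1$ on $R$, we have $GV\equiv\infty$. By (8), $G\mathbf 1_K\equiv\infty$.

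Return to the original $r$. By trimming, $r$ is nonzero somewhere on $R$. Hence $\sum_{m<n}Q^mJr\ge\delta\mathbf 1_K$ on $R$. Applying $G$ gives $nw\ge\delta G\mathbf 1_K\equiv\infty$.

*Finiteness on $F$.* From now on we restrict to $F$, and $n=|F|$. Take $V$ and $K$ from Lemma 6. Every index reaches a nonzero defect or a trap.

Choose $\eta>0$ so that $K\subset(\eta,1-\eta)$ and $A\eta\le1/2$ for the constants $A$ that Lemma 5 provides for the traps. Consider the event that, within $n$ steps, the chain stops or is in a $z$-trap at distance less than $\eta$ from $z$. Its probability is bounded below by a positive lower semicontinuous function of the starting point. So it is at least $\delta$ on $F\times K$.

In the second case, the chain stays in the trap with probability at least $1/2$. It then moves monotonically towards $z$ and never returns to $K$. By the strong Markov property, the number of visits to $K$ has a uniform geometric tail. Thus $G\mathbf 1_K\le\kappa$.

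Until the chain first visits $K$, the values of $V$ form a nonnegative supermartingale. So the probability of ever visiting $K$ is at most $V/\min_{F\times K}V$. This improves the bound to $G\mathbf 1_K\le\kappa V$. Now (8) yields

$$GV\le\kappa V,\qquad w=GJr\le\kappa V,\qquad Q^mV\to0.\tag{9}$$

Since $w=J(r+Pw)$ is finite, it is continuous, and hence continuously differentiable. As $\varepsilon$ can be arbitrarily small, (9) and Lemma 4 show that $w$ is tame with the predicted degrees. Differentiation gives $(t-z_k)w_k'=a_k(r+Pw-w)_k$, which is (5). This proves item 1.

*The spaces $\mathcal H_0$ and $\mathcal H_1$ meet only in $0$.* Let $h$ lie in both, so that $|h|\le\kappa V$. Integrate the derivative of $|t-z_k|^{a_k}h_k$ from $z_k$ to $t$. The boundary term vanishes because $\gamma^{z_k}_k+\varepsilon<a_k$. This gives $h=Qh$. Hence $|h|\le\kappa Q^mV\to0$.

*Their dimensions.* Let $\Gamma=\operatorname{diag}(\gamma_k)$. The substitution $y=t^\Gamma h$ turns the homogeneous equation into

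$$ty'=\Omega(t)\,y,\qquad\Omega=\Gamma+t^\Gamma\,tD(P-\mathrm{Id})\,t^{-\Gamma}.$$

By (4), $\Omega$ is holomorphic at $0$, and

$$\Omega(0)_{kl}=\begin{cases}(\gamma_k-a_k)[k=l]+a_k\tilde p_{kl}&\text{if }z_k=0,\\ \gamma_k[k=l]-a_k\tilde p_{kl}&\text{if }z_k=1.\end{cases}$$

By $(\ast)$, this matrix is block triangular after reordering. Its diagonal blocks are the matrices $M_Z$ of the $0$-clusters, and the numbers $\gamma_k\ge0$ for $z_k=1$. So exactly $\#\{k\mid z_k=1\}$ eigenvalues are nonnegative integers, and all others have negative real part.

We use the Levelt normal form ([11, Ch. XIV, §10], [16, §16]). It states that a system $ty'=\Omega(t)y$, with $\Omega$ holomorphic at $0$, has a fundamental matrix

$$Y=S(t)\,t^\Delta\,t^\Theta.$$

Here $S$ is holomorphic and invertible at $0$, and $\Delta$ is diagonal and lists the eigenvalues of $\Omega(0)$. The matrix $\Theta$ is nilpotent, with $\Theta_{kl}\ne0$ only if $\Delta_k-\Delta_l$ is a nonnegative integer.

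It follows that the columns of $Y$ with $\Delta_l\ge0$ are $O(|\log t|^n)$. The rows of $Y^{-1}=t^{-\Theta}t^{-\Delta}S^{-1}$ with $\operatorname{Re}\Delta_k<0$ are $O(t^\beta)$ for some $\beta>0$. Call these the *small rows*.

Applying a small row to a solution $y$ gives a constant. If $y=O(t^{-\varepsilon})$ with $\varepsilon<\beta$, this constant is $0$. Therefore $t^\Gamma\mathcal H_0$ is spanned by the columns with $\Delta_l\ge0$. As the system is real, real and complex dimensions agree, and

$$\dim\mathcal H_0=\#\{k\mid z_k=1\}.$$

Symmetrically, $\dim\mathcal H_1=\#\{k\mid z_k=0\}$. The dimensions add up to $n$, which proves item 2.

*The formula.* By (5), we have $(\Psi_zw)'=\Psi_zDr$. The rows of $\Psi_1t^{-\Gamma}$ are constant linear combinations of rows of $Y^{-1}$, and they annihilate $t^\Gamma\mathcal H_0$. They are therefore combinations of the small rows.

Since $t^\Gamma w=O(t^{-\varepsilon})$, we obtain $\Psi_1w\to0$ at $0$. Symmetrically, $\Psi_0w\to0$ at $1$. Hence

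$$\Psi_1w=\int_0^t\Psi_1Dr\,ds,\qquad\Psi_0w=-\int_t^1\Psi_0Dr\,ds.$$

Substituting into $w=\Phi_0\Psi_0w+\Phi_1\Psi_1w$ gives (6). ∎

### A.4 Proof of Theorem 3, Item 4

Here $r$ consists of weights over $\mathbb Q$. On $F$, the vector $(w,1)$ solves a homogeneous system of dimension $n+1$ over $\mathbb Q(t)$ with no singularity in $I$.

By (4), $t^\Gamma\,tDr$ is holomorphic at $0$. So the substitution of Appendix A.3 again gives a system with at most a simple pole at $0$. Its residue has the eigenvalues of $\Omega(0)$ and one further eigenvalue $0$.

As before, the solutions whose first $n$ entries obey the growth bound defining $\mathcal H_z$ form a space $\widehat{\mathcal H}_z$ of dimension $\dim\mathcal H_z+1$. After the substitution, they are exactly the solutions given by convergent power series in $|t-z|$ with coefficients polynomial in $\log|t-z|$. Comparing coefficients yields a basis with computable rational coefficients.

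Solutions of a linear differential equation over $\mathbb Q(t)$ that are specified by such an expansion at a regular singular point can be evaluated to any precision [15]. This includes their continuation to any rational point of $I$.

By Theorem 1, $(w,1)$ is the only element of $\widehat{\mathcal H}_0\cap\widehat{\mathcal H}_1$ whose last entry is $1$. Write it in both bases, equate the values at $t=1/2$, and set the last entry to $1$. This gives $n+2$ linear equations in $n+2$ unknowns, with computable coefficients and a unique solution. The system is thus nonsingular, and its solution is computable.

Consequently $w(t)$, and with it every finite entry of $\tilde c(t)+\Pi(t)w(t)$, is computable to any precision at each rational $t\in I$. ∎
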